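\documentclass[runningheads,12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\red}{\mathrm{red}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\title{Decision Problem of Bundled Fragments\\ over Frames that Omit a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The bundled fragments of first-order modal logic allow quantifiers only in the combinations $\exists\Box$, $\forall\Box$, $\Box\exists$ and $\Box\forall$. Let $\cC$ be any class of frames, at least one of which has an infinite walk. We prove that if some finite tree is not an induced subframe of any member of $\cC$, loops being ignored, then all four fragments are undecidable over $\cC$ with constant domains. If the missing tree is a path, the same holds with increasing domains. For non-empty universal classes of reflexive frames and constant domains this gives a dichotomy: $\exists\Box$ and $\Box\exists$ are decidable exactly when no finite tree is missing. We also classify all combinations of bundles over the fifteen frame classes of the modal cube, for both kinds of domains. These results hold for satisfiability and for satisfiability with a finite domain.
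\end{abstract}

\section{Intro}

A bundle is a quantifier glued to a modality. Wang \cite{Wang} introduced $\exists\Box$ to formalise knowing what and knowing how. He proved that its fragment is decidable over arbitrary frames and undecidable over S5 frames. The other bundles are studied in \cite{PRW,Liu} and their combinations in \cite{LPRW,JP}. The decidability results of these papers concern arbitrary frames, while the intended applications put conditions on accessibility. We ask which frame conditions a decidable bundled fragment can tolerate.

Our starting point is a remark of Liu \cite{Liu}. The undecidability proof for $\forall\Box$ over constant domains uses a formula that makes a binary relation uniform across worlds, and Liu observes that its $\Box\exists$ version fails to do so. The reason is that the witnesses for different elements can lie on separate branches of a tree. We show that forbidding a single finite tree takes this freedom away.

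A finite tree \emph{occurs} in a class of frames if, ignoring loops, it is an induced subframe of a member. Below, \emph{decidable} means that satisfiability and satisfiability with a finite domain are both decidable, and \emph{undecidable} means that both are undecidable.

\begin{theorem}\label{thm:main}
Let $\cC$ be a class of frames, at least one of which has an infinite walk. Each of $\cL_{\exists\Box}$, $\cL_{\forall\Box}$, $\cL_{\Box\exists}$, $\cL_{\Box\forall}$ is undecidable over $\cC$
\begin{itemize}
\item[(a)] with constant domains, if some finite tree does not occur in $\cC$;
\item[(b)] with increasing domains, if some finite path does not occur in $\cC$.
\end{itemize}
\end{theorem}

No definability or closure property of $\cC$ is assumed. Part (b) covers transitive, symmetric and Euclidean frames, and part (a) also covers, for example, frames of bounded branching. On the other hand, reflexivity is compatible with decidability. This gives the full picture for the modal cube, that is, the fifteen classes defined by combinations of seriality, reflexivity, symmetry, transitivity and Euclideanness.

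\begin{theorem}\label{thm:cube}
Let $B$ be a non-empty set of bundles. Over a class of the modal cube, $\cL_B$ is decidable if $B$ is contained in a set listed in the corresponding cell of the following table, and undecidable otherwise.
\end{theorem}

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Frames & Increasing Domain & Constant Domain\\
\hline
all (K), serial (D) & $\{\exists\Box,\Box\exists\}$, $\{\exists\Box,\forall\Box\}$, $\{\forall\Box,\Box\exists,\Box\forall\}$ & $\{\exists\Box,\Box\exists\}$\\
\hline
reflexive (T) & $\{\exists\Box,\Box\exists\}$, $\{\Box\forall\}$ & $\{\exists\Box,\Box\exists\}$\\
\hline
the other twelve & none & none\\
\hline
\end{tabular}
\end{center}

For unrestricted satisfiability over all frames, the increasing domain cell and the undecidable cases are known from \cite{PRW,Liu,LPRW,JP}. The constant domain cell of that row includes the case marked unknown in \cite{Liu}.

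The two theorems yield an exact criterion. Call a class \emph{universal} if it is defined by a set of universal first-order sentences.

\begin{theorem}\label{thm:dich}
Let $\cC$ be a universal class containing a frame with an infinite walk. Suppose that $\cC$ consists of reflexive frames or is closed under deleting loops. With constant domains, $\cL_B$ is decidable over $\cC$ if $B\subseteq\{\exists\Box,\Box\exists\}$ and every finite tree occurs in $\cC$. In all other cases it is undecidable.
\end{theorem}

Two restrictions in Theorem~\ref{thm:main} are needed. The infinite walk cannot be replaced by arbitrarily long finite ones, since $\cL_{\exists\Box}$ is decidable over the frames of provability logic (Proposition~\ref{prop:gl}). In (b), ``path'' cannot be replaced by ``tree'' (Remark~\ref{rem:inc}).

For finite domains, the positive results rest on an elimination theorem for a covering quantifier in monadic second-order logic (Theorem~\ref{thm:cover}). Its proof uses token games of the kind studied in population control \cite{BDGGG} and for explorable automata \cite{HIK}. In our games every token has to satisfy a parity condition, and we solve them with the dual Ramsey theorem. Lists of states ordered by first occurrence are also used for finite model reasoning in \cite{GGIM}.

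\section{Languages}

We use predicates of all arities, including $0$. There is no equality and there are no constants or function symbols.

\begin{definition}[$\cL_B$]
For non-empty $B\subseteq\{\exists\Box,\forall\Box,\Box\exists,\Box\forall\}$, the formulas of $\cL_B$ are built from atoms $P\overline{x}$ by $\neg$, $\land$ and those of the operators $\exists x\Box$, $\forall x\Box$, $\Box\exists x$, $\Box\forall x$ that belong to $B$.
\end{definition}

Vacuous quantification makes $\Box$ and $\Diamond$ available in every $\cL_B$. We write $\Box^{\le n}\varphi$ for $\bigwedge_{j=0}^n\Box^j\varphi$. Pushing negations to the atoms gives the positive normal form (PNF), in which each bundle is accompanied by its dual. Up to vacuous quantifiers, the PNF formulas of $\cL_{\{\exists\Box,\Box\exists\}}$ belong to the next language.

\begin{definition}[$\cL^+$]
$$\varphi::=P\overline{x}\mid\neg P\overline{x}\mid(\varphi\land\varphi)\mid(\varphi\lor\varphi)\mid\exists x\varphi\mid\Box\varphi\mid\forall y\Diamond\forall x\varphi$$
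\end{definition}

We shall translate $\cL^+$ into a second-order language without modalities.

\begin{definition}[$\cU$]
With set variables $S$, unary function variables $f$ and terms $t::=x\mid ft$,
$$\Phi::=St\mid\neg St\mid(\Phi\land\Phi)\mid(\Phi\lor\Phi)\mid\forall x\Phi\mid\exists S\Phi\mid\exists f\Phi$$
\end{definition}

Formulas of $\cU$ are evaluated in a non-empty set, with $S$ and $f$ ranging over all subsets and all functions. They can express inclusions, implications from conjunctions of atoms, and $t\neq t'$, the last as $\exists S(St\land\neg St')$.

\section{Semantics}

\begin{definition}[Models]
An increasing domain model on a frame $(W,R)$ consists of a set $D$, non-empty local domains $\delta(w)\subseteq D$ with $\delta(w)\subseteq\delta(v)$ whenever $wRv$, and an interpretation of the predicates over $D$ at each world. It has constant domain if $\delta(w)=D$ for all $w$.
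\end{definition}

At a world $w$, quantifiers range over $\delta(w)$ and $\Box$ ranges over the successors of $w$. A formula is \emph{satisfiable over $\cC$} if it is true at some world $w$ of a model on a frame of $\cC$, with its free variables valued in $\delta(w)$. For \emph{finite satisfiability} we require $D$ to be finite.

\begin{definition}[Walks and trees]
A walk is a finite or infinite sequence $w_0Rw_1Rw_2\cdots$, possibly with repetitions. Trees are rooted, with an edge from each node to each of its children. A path is a tree without branching. A finite tree $S$ occurs in $\cC$ if there is an injection $e$ of $S$ into a frame of $\cC$ such that, for distinct $s,t\in S$, we have $e(s)Re(t)$ iff $t$ is a child of $s$.
\end{definition}

If a tree occurs, then so does every connected part of it.

\section{Decidability results}

\begin{theorem}\label{thm:plus}
$\cL^+$ is decidable over the class of all frames, with increasing and with constant domains.
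\end{theorem}

The proof has three steps. We translate $\cL^+$ into $\cU$, interpret $\cU$ in the binary tree, and eliminate the extra quantifier needed for finite domains.

\subsubsection{From $\cL^+$ to $\cU$.}
Reserve a variable $z$. A \emph{demand} $A:\varphi$ consists of a set variable $A$ and an $\cL^+$-formula $\varphi$ whose free variables may have been replaced by terms. It holds at a world if $\varphi$ holds there for every value of $z$ in $A$.

\begin{definition}
For a finite list $\Gamma$ of demands and a set variable $E$, define $[\Gamma]_E\in\cU$ by the following rules, applied to the demands in any fixed order. All new variables are fresh.
\begin{align*}
[\Gamma,\ A:\varphi\land\psi]_E&=[\Gamma,\ A:\varphi,\ A:\psi]_E &&(\land)\\
[\Gamma,\ A:\varphi\lor\psi]_E&=\exists A_1\exists A_2\big(A\subseteq A_1\cup A_2\land[\Gamma,\ A_1:\varphi,\ A_2:\psi]_E\big) &&(\lor)\\
[\Gamma,\ A:\exists x\varphi]_E&=\exists f\big(\forall z\,Efz\land[\Gamma,\ A:\varphi[fz/x]]_E\big) &&(\exists)
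\end{align*}
If none of these applies, let $\Gamma^\Box$ list the demands $A:\psi$ with $A:\Box\psi$ in $\Gamma$. Then $[\Gamma]_E$ is the conjunction of the formulas
\begin{equation}\label{eq:clash}
\forall u\forall u'\Big(Au\land A'u'\to\bigvee_i t_i[u/z]\neq t'_i[u'/z]\Big)
\end{equation}
for all pairs $A:P\overline{t}$ and $A':\neg P\overline{t'}$ in $\Gamma$, and of the formulas
\begin{equation}\label{eq:br}
\forall u\forall v\Big(Au\land Ev\to\exists E'\big(E\subseteq E'\land[\Gamma^\Box,\ E':\varphi[u/z,v/y,z/x]]_{E'}\big)\Big)
\end{equation}
for all $A:\forall y\Diamond\forall x\varphi$ in $\Gamma$. The last substitution is simultaneous.
\end{definition}

The recursion terminates because each call reduces the total number of operators in the list.

\begin{lemma}\label{lem:U}
Fix a set $D$ and values for the free variables, with $E\neq\emptyset$. Then $[\Gamma]_E$ is true in $D$ iff some increasing domain model over $D$ has a world with local domain $E$ at which all demands of $\Gamma$ hold.
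\end{lemma}
\begin{proof}
We follow the recursion. The rule $(\land)$ is immediate. For $(\lor)$, take as $A_1,A_2$ the sets of values of $z$ satisfying the two disjuncts. For $(\exists)$, let $f$ choose witnesses on $A$ and arbitrary elements of $E$ elsewhere. In both cases the new demands imply the old one.

Consider the remaining case. A world satisfying $\Gamma$ gives (\ref{eq:clash}), since no atom is both true and false. The successors witnessing its diamonds give (\ref{eq:br}), with $E'$ their local domains.

Conversely, assume (\ref{eq:clash}) and (\ref{eq:br}). For each diamond demand and each choice of $u\in A$ and $v\in E$, the induction hypothesis supplies a model over $D$ with a designated world. Make their sets of worlds disjoint and add a root with local domain $E$ which sees exactly the designated worlds. The box and diamond demands hold at the root. Make true there exactly the atoms required by positive literal demands. By (\ref{eq:clash}), the negative literal demands hold too. \qed
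\end{proof}

Since $\cL^+$ is closed under $\exists x$, it suffices to consider sentences $\theta$. By the lemma, $\theta$ has an increasing domain model over $D$ iff $D$ satisfies $\exists E(\exists f\forall z\,Efz\land[E:\theta]_E)$. It has a constant domain model over $D$ iff $D$ satisfies $\exists E(\forall z\,Ez\land[E:\theta]_E)$, because all worlds reachable from a world with local domain $D$ have local domain $D$. It remains to decide whether a sentence of $\cU$ is true in some set, and whether it is true in some finite set.

\subsubsection{From $\cU$ to the binary tree.}
Let $T=\{0,1\}^*$ with its two successor functions. We use Rabin's theorems on monadic second-order logic (MSO) over $T$ \cite{Rabin,GTW}. The MSO theory of $T$ is decidable. Every formula is effectively equivalent to a nondeterministic parity tree automaton. A formula with regular languages as parameters has a regular solution if it has any solution. By the last fact, the truth of an MSO formula with regular parameters does not change when its quantifiers are restricted to regular sets.

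\begin{definition}[MSO($\mathsf{C}$)]
In MSO($\mathsf{C}$), all set variables range over regular subsets of $T$. There is one additional quantifier: $\mathsf{C}X\,\Theta(X)$ holds iff $T$ is the union of finitely many regular sets satisfying $\Theta$.
\end{definition}

Call $G\subseteq T$ \emph{functional} if for each $t\in T$ there is exactly one $n$ with $t01^n\in G$. Such a set codes the function $t\mapsto t01^n$. Functionality and the graph of the coded function are MSO-definable. For $\Phi\in\cU$, let $\Phi^\circ$ be the MSO formula obtained by restricting function quantifiers to coded functions. Each literal $\lambda(x)$ of $\Phi$ contains exactly one individual variable. Define $\Phi^\bullet$ like $\Phi^\circ$, but replace each quantifier $\forall x$ of $\Phi$ by $\mathsf{C}X$ and each literal $\lambda(x)$ by $\forall x(x\in X\to\lambda(x))$.

\begin{lemma}\label{lem:tree}
A sentence $\Phi\in\cU$ is true in some set iff $T\vDash\Phi^\circ$. It is true in some finite set iff $T\vDash\Phi^\bullet$.
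\end{lemma}
\begin{proof}
Suppose that $\Phi$ is true in $D$. We may assume that $D$ is countable: take a countable elementary substructure of the three-sorted structure of elements, sets and functions, and use that sets and functions are only quantified existentially. Enumerate $D$ as $d_0,d_1,\dots$, periodically if $D$ is finite. Put $\pi(t)=d_n$, where $n$ is the number of final $1$'s of $t$. Lift a set $S$ to $\pi^{-1}(S)$. Lift a function $f$ to $\tilde f(t)=t01^n$, with $n$ least such that $d_n=f(\pi(t))$. Then $\pi\circ\tilde f=f\circ\pi$. By induction, a true subformula of $\Phi$ has a true $\circ$-translation under every lift of the valuation. Hence $T\vDash\Phi^\circ$.

If $D$ is finite, all these lifts are regular. Represent an element $d$ by the set $\pi^{-1}(d)$, and use these sets as the cover at every $\mathsf{C}$. The same induction gives $T\vDash\Phi^\bullet$.

Conversely, if $T\vDash\Phi^\circ$, then $\Phi$ is true in the set $T$. Suppose that $T\vDash\Phi^\bullet$. Choose disjuncts, witnesses and finite covers throughout its evaluation. This gives a finite evaluation tree, which mentions finitely many regular sets. Let $\sim$ be a right congruence of finite index such that each of these sets is a union of classes. If $t\sim t'$ and $G$ is one of the functional sets, then $t01^n\in G$ iff $t'01^n\in G$, and $t01^n\sim t'01^n$. So all the sets and functions pass to $D=T/{\sim}$.

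By induction on the evaluation tree, the subformula of $\Phi$ at each node is true in $D$ whenever each individual variable $x$ denotes a class contained in the value of $X$. The step for $\forall x$ uses that every class is contained in a member of the chosen cover. Thus $\Phi$ is true in the finite set $D$. \qed
\end{proof}

\subsubsection{Eliminating the covering quantifier.}
Theorem~\ref{thm:plus} follows from Lemmas~\ref{lem:U} and~\ref{lem:tree} and the next result.

\begin{theorem}\label{thm:cover}
From a formula of MSO($\mathsf{C}$) one can compute an MSO formula equivalent to it for all regular values of the free variables. Hence the MSO($\mathsf{C}$) theory of $T$ is decidable.
\end{theorem}

By induction it is enough to treat $\mathsf{C}X\,\Theta(\overline Z,X)$ with $\Theta$ in MSO. Take a parity automaton for $\Theta$, with initial state $q_0$ and set of transitions $\Delta$. A transition has a source state, a $0$-target and a $1$-target, and it reads bits for $\overline Z$ and $X$. Call it \emph{marked} if its $X$-bit is $1$. An infinite sequence of transitions is \emph{accepting} if the largest priority seen infinitely often is even. Fix regular sets $\overline Z$, recognised by a deterministic word automaton with state set $V$.

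The game $G_k$ starts at the root of $T$ with the $k$-tuple $(q_0,\dots,q_0)$. At a node $t$, Eve chooses a $k$-tuple of transitions whose sources form the current tuple. All of them must read the $\overline Z$-bits of $t$, and at least one must be marked. She loses if she cannot move. Adam chooses $i\in\{0,1\}$, and play continues at $ti$ with the tuple of $i$-targets. Eve wins an infinite play if every coordinate is accepting.

A winning strategy for Eve is a family of $k$ accepting runs whose marks cover $T$. By the existence of regular solutions, $\mathsf{C}X\,\Theta$ holds iff Eve wins $G_k$ for some $k$.

Only the state in $V$ of the current node matters, so $G_k$ is a game on a finite graph. Such games with $\omega$-regular conditions are determined by finite-memory strategies \cite{BL}. A winner whose condition is a union of parity conditions, as Adam's is, has a positional winning strategy \cite{Zielonka}.

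We now define one game that replaces all the $G_k$. The \emph{reduct} $\red(\overline a)$ of a tuple is obtained by keeping only the first occurrence of each entry. A \emph{list} is a non-empty tuple without repetitions. The game $G_*$ starts with the list $(q_0)$. Eve chooses a list $\ell$ of transitions whose tuple of sources reduces to the current list, subject to the same conditions on bits and marks. Adam chooses $i$, and the new list is the reduct of the tuple of $i$-targets of $\ell$. Taking reducts turns a play of $G_k$ into a play of $G_*$.

A \emph{thread} of a play $\ell_0,i_0,\ell_1,i_1,\dots$ is a sequence $(\rho(n))_{n\ge n_0}$ such that $\rho(n)$ is an entry of $\ell_n$ and its $i_n$-target is the source of $\rho(n+1)$. Eve wins the play if the following holds.
\begin{itemize}
\item[(W)] Whenever $0\le c_n\le|\ell_n|$ for all $n$ and $c_n<|\ell_n|$ infinitely often, some accepting thread always lies among the first $c_n+1$ entries of $\ell_n$ and is entry number $c_n+1$ infinitely often.
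\end{itemize}
There are finitely many lists, so (W) is MSO-definable and hence $\omega$-regular. A strategy for Eve is a labelling of $T$ by lists. Therefore ``Eve wins $G_*$'' is expressed by an MSO formula in $\overline Z$, which is computable from $\Theta$ and does not depend on $V$. We show that Eve wins $G_*$ iff she wins some $G_k$.

\begin{lemma}\label{lem:easy}
If Eve wins some $G_k$, then she wins $G_*$.
\end{lemma}
\begin{proof}
She plays the reducts of her moves in $G_k$. Given $(c_n)$, say that a coordinate is \emph{outside} at time $n$ if its transition is not among the first $c_n$ entries of $\ell_n$. Some coordinate is outside infinitely often. Let $j$ be the least one. From some time on, no earlier coordinate is outside. From then on, coordinate $j$ lies among the first $c_n+1$ entries, by the definition of the reduct. It is the required thread. \qed
\end{proof}

A surjection $[k]\to[j]$ is \emph{rigid} if its values first appear in the order $1,\dots,j$. The dual Ramsey theorem of Graham and Rothschild \cite{GR} says the following. For all $j\le m$ and $r$ there is $k$ such that, for every $r$-colouring of the rigid surjections $[k]\to[j]$, there is a rigid $h:[k]\to[m]$ for which all maps $g\circ h$, with $g:[m]\to[j]$ rigid, have the same colour. Compositions of rigid surjections are rigid. So, by iterating, one $h$ can serve finitely many values of $j$ at once.

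\begin{lemma}\label{lem:canon}
If Adam wins every $G_k$, then there is a function $\mu$ such that he wins every $G_k$ by answering the tuple $\overline\tau$ at $v\in V$ with $\mu(v,\red(\overline\tau))$.
\end{lemma}
\begin{proof}
Fix $m\ge|\Delta|$. Let $\sigma:V\times\Delta^k\to\{0,1\}$ be a positional winning strategy in $G_k$, extended arbitrarily to illegal moves. For each $j\le|\Delta|$, colour a rigid $g:[k]\to[j]$ by the function $(v,\ell)\mapsto\sigma(v,\ell\circ g)$, where $\ell$ ranges over lists of length $j$. The number of colours does not depend on $k$. For large $k$ we thus obtain a rigid $h:[k]\to[m]$ as in the dual Ramsey theorem, for all $j\le|\Delta|$.

Each $\overline\tau\in\Delta^m$ equals $\red(\overline\tau)\circ g$ for a rigid $g$. Hence $\sigma(v,\overline\tau\circ h)$ has the form $\mu_m(v,\red(\overline\tau))$. Composition with $h$ turns a play of $G_m$ following $\mu_m$ into a play of $G_k$ following $\sigma$, with the same coordinates up to repetition. So $\mu_m$ wins $G_m$.

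It also wins $G_{m'}$ for $m'\le m$, as we see by repeating the last coordinate. There are only finitely many possible functions $\mu_m$. Take one that appears for infinitely many $m$. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Every ultimately periodic play of $G_*$ satisfying (W) is the reduct of a play of some $G_m$ won by Eve.
\end{lemma}
\begin{proof}
Let the play have period $p$ from time $s$. We first build a tuple of accepting threads starting at time $s$. We maintain the invariant that, for each $n\ge s$, their transitions at time $n$ reduce to the first $c_n$ entries of $\ell_n$, where $c_{n+p}=c_n$. We begin with the empty tuple, and put $c_n=0$ for $n<s$.

Suppose that $c_n<|\ell_n|$ for some $n\ge s$, and let $\rho$ be given by (W). We can choose late times $a<b$ such that $p$ divides $b-a$, the transition $\rho(a)=\rho(b)$ is entry $c_a+1$ of $\ell_a$, and the largest priority of $\rho$ on $[a,b)$ is even. Extend this part of $\rho$ to a function $\gamma$ on $\mathbb Z$ of period $b-a$. Append to the tuple the threads
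$$n\mapsto\gamma(n+jp)\quad(n\ge s),\qquad 0\le j<(b-a)/p.$$
They are accepting and lie among the first $c_n+1$ entries. The set of transitions they use at time $n$ depends only on $n$ modulo $p$. So the invariant is preserved, and $c_a$ increases. After finitely many steps $c_n=|\ell_n|$ for all $n\ge s$.

We now extend the tuple backwards. Suppose that it starts at time $n+1$ and has the right reducts from then on. Let $(q_1,\dots,q_r)$ be the list of states at time $n+1$. This is the reduct of the $i_n$-targets of $\ell_n$, and also of the initial sources of our threads. Cut $\ell_n$ into consecutive blocks $B_1,\dots,B_r$, where $B_j$ starts with the first transition $\tau_j$ whose $i_n$-target is $q_j$. Cut the tuple of threads into blocks $C_1,\dots,C_r$, where $C_j$ starts with the first thread $\rho_j$ whose initial source is $q_j$.

Continue each transition of $\ell_n$ with target $q_j$ by $\rho_j$, and precede each old thread with source $q_j$ by $\tau_j$. Arrange the resulting accepting threads in the order $B_1C_1\cdots B_rC_r$. At time $n$, the block $C_j$ only repeats some of $\tau_1,\dots,\tau_j$, so the reduct is $\ell_n$. At later times, $B_j$ shows $\rho_j$ followed by copies of some of $\rho_1,\dots,\rho_j$. Since $C_j$ also starts with $\rho_j$, the later reducts are unchanged.

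At time $0$ all sources are $q_0$. At every time $n$ the tuple has the same entries as $\ell_n$, so it forms a legal play of some $G_m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cover}]
By Lemma~\ref{lem:easy}, it remains to exclude that Eve wins $G_*$ while Adam wins every $G_k$. In that case, play a finite-memory winning strategy of Eve in $G_*$ against the function $\mu$ of Lemma~\ref{lem:canon}. The play is ultimately periodic and satisfies (W). Lemma~\ref{lem:lift} lifts it to a play of some $G_m$ which follows $\mu$ and is won by Eve. This contradicts the choice of $\mu$. \qed
\end{proof}

\subsubsection{Frame conditions.}
Serial frames reduce to arbitrary frames. If $\theta$ has modal depth $d$, use $\theta\land\Box^{\le d}\Diamond\top$. In a model of this formula, adding loops at dead ends does not affect $\theta$.

For reflexive frames, put $\theta$ in PNF. Obtain $\theta^r$ by recursively replacing $\Box\psi$ with $\psi^r\land\Box\psi^r$, leaving diamonds as they are. On reflexive frames $\theta^r$ is equivalent to $\theta$. Conversely, if $\theta^r$ holds at a world of any model, then $\theta$ holds there after all loops are added, by induction on $\theta$. Both reductions preserve the domains and map $\cL^+$ into itself, so Theorem~\ref{thm:plus} gives the following.

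\begin{corollary}\label{cor:KDT}
$\cL_{\{\exists\Box,\Box\exists\}}$ is decidable over all frames, over serial frames and over reflexive frames, with increasing and with constant domains.
\end{corollary}

\begin{proposition}\label{prop:BA}
$\cL_{\Box\forall}$ is decidable over reflexive frames with increasing domains.
\end{proposition}
\begin{proof}
Here $\theta^r$ is built from literals by $\land$, $\lor$, $\forall x$, $\Box$ and $\Diamond\exists x$. From a model of it we select a tree of pairs $(w,E)$, with $E\subseteq\delta(w)$ finite. At the root, $E$ consists of the values of the free variables, or of one element if there are none. For every subformula $\Diamond\exists x\psi$ and every valuation of its free variables in $E$ making it true at $w$, choose witnesses $v$ and $b$ and add the child $(v,E\cup\{b\})$. Stop at the modal depth $d$ of $\theta$.

Give $(w,E)$ the local domain $E$ and the atoms of $w$. By induction, at a node of depth $j$, every subformula of modal depth at most $d-j$ which is true at $w$ under a valuation in $E$ remains true. So a satisfiable $\theta^r$ has a model of computably bounded size. \qed
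\end{proof}

The next class omits a path and has arbitrarily long walks, but no infinite one.

\begin{proposition}\label{prop:gl}
$\cL_{\exists\Box}$ is decidable over the transitive frames without infinite walks, with increasing and with constant domains.
\end{proposition}
\begin{proof}
Let $\theta$ be in PNF, with no variable bound twice or both bound and free. Let $N$ be the set of its variables, which we may assume non-empty. From an increasing domain model of $\theta$ on such a frame we build one of computably bounded size with constant domain $N$.

A node is a triple $(w,g,h)$, where $w$ is a world, $g$ is a partial map from variables to $N$, and $h$ maps the range of $g$ into $\delta(w)$. At the root, $g$ is the identity on the free variables and $h$ is the given valuation. Call a subformula \emph{active} if $g$ is defined on the variables of all quantifiers above it and it holds at $w$ under $h\circ g$.

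While some $\exists x\Box\psi$ is active with $g(x)$ undefined, let $g(x)$ be an unused element of $N$ and let $h$ send it to a witness. Next, for every active $\forall x\Diamond\psi$ with $g(x)$ undefined and every $c\in N$, create a child. It extends $g$ by $x\mapsto c$ and, if necessary, extends $h$ by sending $c$ into $\delta(w)$. Its world is a successor of $w$ which satisfies $\psi$ under the new valuation and has no successor satisfying it. Such a world exists by the assumptions on the frame. The tree has height at most $|N|$ and branching at most $|N|^2$.

Let each node see all its proper descendants, and pull back the atoms along $h$. By induction, every active subformula holds at its node under $g$. For $\exists x\Box\psi$, the witness was chosen at this node or at an ancestor, and transitivity makes $\psi$ active at all proper descendants. For $\forall x\Diamond\psi$, the value $g(x)$ must be undefined, since otherwise $w$ would have no successor satisfying $\psi$ for the element $h(g(x))$. So the children provide the witnesses. \qed
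\end{proof}

\section{Undecidability Results}

We reduce from sentences $\alpha=\forall x\exists y\forall z\,\beta$, where $\beta$ is quantifier-free, has no equality and uses only unary and binary predicates. These form a conservative reduction class, so the finitely satisfiable ones are recursively inseparable from the unsatisfiable ones \cite[Section 3.1]{BGG}. To show that a fragment is undecidable over $\cC$, it therefore suffices to compute from $\alpha$ a formula $\theta$ of the fragment such that:
\begin{itemize}
\item[(R1)] if $\alpha$ has a finite model, then $\theta$ has a model over $\cC$ with a finite constant domain;
\item[(R2)] if $\theta$ has a model over $\cC$ with the kind of domains considered, then $\alpha$ is satisfiable.
\end{itemize}
The construction may use a fixed finite amount of information about $\cC$.

Let $F$ be a new binary predicate. Put $\chi=(Fxy\to\beta)$ and $\alpha'=\forall x\exists yFxy\land\forall x\forall y\forall z\chi$. Then $\alpha'$ implies $\alpha$, and every model of $\alpha$ expands to a model of $\alpha'$. For (R1) we always use a \emph{rigid model}, which places the same finite model of $\alpha'$ at every world.

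An \emph{$m$-chain} in a structure is a sequence $a_0,\dots,a_m$ such that $Fa_ia_{i+1}$ holds for $i<m$ and $\chi$ holds for all triples from the sequence. If $m$-chains exist for all $m$, possibly in different structures, then $\alpha$ is satisfiable. Indeed, compactness gives an infinite chain, and the substructure on it satisfies $\alpha'$.

We begin with the cases that need no missing tree. Over arbitrary frames and for unrestricted satisfiability, (i) and (ii) are in \cite{PRW,LPRW}. The first conjunct of $\theta_1$ plays the role of the uniformity formula of \cite{PRW,Liu}.

\begin{lemma}\label{lem:direct}
Let some frame of $\cC$ have an infinite walk. The following are undecidable over $\cC$:
\begin{itemize}
\item[(i)] $\cL_{\forall\Box}$ and $\cL_{\Box\forall}$ with constant domains;
\item[(ii)] $\cL_{\{\exists\Box,\Box\forall\}}$ and $\cL_{\{\exists\Box,\forall\Box,\Box\exists\}}$ with increasing domains;
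\item[(iii)] $\cL_{\forall\Box}$ and $\cL_{\{\Box\exists,\Box\forall\}}$ with increasing domains, if all frames of $\cC$ are reflexive.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\chi_1=\forall x\Box\forall y\Box\forall z\Box\chi$ and $\chi_2=\Box\forall x\Box\forall y\Box\forall z\chi$, and let
\begin{align*}
\theta_1&=\forall x\Box\forall y\Box(\Box^3Fxy\lor\Box^3\neg Fxy)\land\Diamond^2\big(\Diamond^3\top\land\chi_1\land\forall x\Box(\Diamond^2\top\to\exists y\Diamond^2Fxy)\big),\\
\theta_2&=\Box\forall x\exists y\Box^3Fxy\land\Diamond(\Diamond^3\top\land\chi_2),\\
\theta_3&=\Diamond\forall x(\exists y\Box^3Fxy\land\Diamond^3\top\land\chi_1),\\
\theta_4&=\forall x\Box\forall y\Box(\Diamond Fxy\to Fxy)\land\forall x\Box\exists y\Diamond Fxy\land\chi_1,\\
\theta_5&=\Box\forall x\Box\exists yFxy\land\chi_2.
\end{align*}
Use $\theta_1$ for (i), where $\forall x\Box$ and $\Box\forall x$ are equivalent. Use $\theta_2,\theta_3$ for (ii) and $\theta_4,\theta_5$ for (iii). In a rigid model, all five hold at the start of an infinite walk.

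For (R2) with $\theta_1,\theta_2,\theta_3$, let $u$ be the world given by the outer diamonds and let $v$ end a walk of length three from $u$. The structure at $v$, restricted to $\delta(u)$, satisfies $\alpha'$. In the case of $\theta_1$, for each $a$ some $Fab$ holds three steps after $u$, and the first conjunct transfers it to $v$. For $\theta_4,\theta_5$, reflexivity shows that $\alpha'$ holds at the initial world. \qed
\end{proof}

To treat the four bundles together, we use the following operators, where $p$ is a propositional formula.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Bundle & $\mathsf{A}_px\,\varphi$ & $\mathsf{E}_px\,\varphi$\\
\hline
$\exists\Box$ & $\forall x\Diamond(p\land\varphi)$ & $\Diamond p\land\exists x\Box(p\to\varphi)$\\
$\Box\exists$ & $\Diamond\forall x(p\land\varphi)$ & $\Diamond p\land\Box\exists x(p\to\varphi)$\\
$\forall\Box$ & $\Diamond p\land\forall x\Box(p\to\varphi)$ & $\exists x\Diamond(p\land\varphi)$\\
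$\Box\forall$ & $\Diamond p\land\Box\forall x(p\to\varphi)$ & $\Diamond\exists x(p\land\varphi)$\\
\hline
\end{tabular}
\end{center}

A \emph{$p$-successor} is a successor satisfying $p$. If $\mathsf{A}_px\,\varphi$ holds at $w$, then for each $a\in\delta(w)$ some $p$-successor satisfies $\varphi(a)$. If $\mathsf{E}_px\,\varphi$ holds at $w$, then some $p$-successor $v$ satisfies $\varphi(b)$ for some $b\in\delta(v)$.

Conversely, suppose that the domain is constant and that $w$ has a $p$-successor. If all $p$-successors satisfy $\varphi(a)$ for all $a$, then $\mathsf{A}_px\,\varphi$ holds at $w$. If they all satisfy $\varphi(b)$ for one fixed $b$, then $\mathsf{E}_px\,\varphi$ holds at $w$. We use this for (R1) throughout.

\subsubsection{A missing path.}
Call a walk $w_0,\dots,w_n$ \emph{straight} if its worlds are distinct and $w_iRw_j$ implies $j\le i+1$. Its \emph{back edges} are the pairs $(j,i)$ with $i<j$ and $w_jRw_i$. An occurrence of a path is exactly a straight walk without back edges. A path can therefore be missing in two ways.

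\begin{lemma}\label{lem:short}
Suppose that some frame of $\cC$ has an infinite walk and that no frame of $\cC$ has a straight walk of length $n$. Then each of the four fragments is undecidable over $\cC$, with increasing and with constant domains.
\end{lemma}
\begin{proof}
A shortest walk between two worlds is straight. So over $\cC$, the formula $\Box^{\le n}\varphi$ says that $\varphi$ holds at every reachable world. With a new letter $p$, put
$$\theta=p\land\Box^{\le n}\Big(p\to\big(\mathsf{A}_px\,\mathsf{E}_py\,\Box^{\le n}Fxy\ \land\ \mathsf{A}_px\,\mathsf{A}_py\,\mathsf{A}_pz\,\Box^{\le n}\chi\big)\Big).$$
For (R1), make $p$ true exactly on an infinite walk.

For (R2), fix $m$ and an element $a_0$ of the initial local domain. At any reachable $p$-world whose domain contains $a_i$, the first inner conjunct leads to a $p$-world with an element $a_{i+1}$ such that $Fa_ia_{i+1}$ holds from there on. Do this $m$ times. Then use the second inner conjunct once for each triple from $a_0,\dots,a_m$, always continuing from the world just reached. The last world has an $m$-chain. \qed
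\end{proof}

For the other cases we describe a finite part of a frame propositionally, in the manner of Fine's subframe formulas \cite{Fine}. Let $S$ be a finite tree with root $r$ and height $H$. Let $e$ be an injection of $S$ into a frame of $\cC$ which sends children to successors. Take new letters $q_s$ for $s\in S$, put $p_s=q_s\land\bigwedge_{t\neq s}\neg q_t$, and define
$$\diag(e)=p_r\land\Box^{\le H}\Big(\bigwedge_{t\text{ child of }s}(p_s\to\Diamond p_t)\ \land\bigwedge_{s\neq t,\ \text{not }e(s)Re(t)}(p_s\to\Box\neg p_t)\Big).$$
This holds at $e(r)$ when each $q_s$ is true exactly at $e(s)$. We use that valuation for (R1).

Suppose that $\diag(e)$ holds at a world $w$ of some model. A walk is \emph{labelled} if its worlds satisfy $p_s,p_{s'},\dots$, each index being a child of the previous one. An \emph{$s$-world} is the end of a labelled walk from $w$ with last index $s$. The two large conjunctions give:
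\begin{itemize}
\item[(D1)] Every labelled walk from $w$ extends to a \emph{copy} of $S$, that is, a choice of one $s$-world for each $s\in S$ in which children are successors.
\item[(D2)] For $s\neq t$, an $s$-world differs from every $t$-world, and it can see a $t$-world only if $e(s)Re(t)$.
\end{itemize}

\begin{lemma}\label{lem:back}
Suppose that $\cC$ has straight walks of length $n$ and that all of them have back edges. Then each of the four fragments is undecidable over $\cC$, with increasing and with constant domains.
\end{lemma}
\begin{proof}
Choose such a walk $e(0),\dots,e(n)$ whose set of back edges is minimal under inclusion, and fix one back edge $(j,i)$. Define
$$\widetilde\forall x\,\varphi=\mathsf{A}_{p_{i+1}}x\,\Box^{\le n}(p_i\to\varphi),\qquad\widetilde\exists x\,\varphi=\mathsf{E}_{p_{i+1}}x\,\Box^{\le n}(p_i\to\varphi),$$
$$\theta=\diag(e)\land\Box^{\le n}\big(p_i\to\widetilde\forall x\,\widetilde\exists y\,\widetilde\forall z\,\beta\big).$$
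In the model used for (R1), the new operators agree at $e(i)$ with the ordinary quantifiers. So (R1) holds.

For (R2), take a model of $\theta$ over $\cC$, an $i$-world $u$, and any $p_{i+1}$-successor $v$ of $u$. By (D1), some copy of the path passes through $u$ and $v$. By (D2), it is straight and its back edges are among those of $e$. By minimality it has all of them, including $(j,i)$. Hence $u$ is reachable from $v$ in at most $n$ steps, and $\delta(v)\subseteq\delta(u)$. It follows that, at $u$, $\widetilde\forall x\,\varphi$ implies $\forall x\varphi$ and $\widetilde\exists x\,\varphi$ implies $\exists x\varphi$. Thus $\alpha$ holds at $u$. \qed
\end{proof}

\subsubsection{A missing tree.}
From here to the end of Lemma~\ref{lem:tree-red}, assume that every finite path occurs in $\cC$ and that some finite tree does not. We look for places in a tree where one long branch can grow but two cannot. At such a place, the witnesses of different diamonds will have to flow together.

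For a finite tree $S$ and $s\in S$, let $S[s;k,h]$ be obtained by attaching below $s$ a total of $k$ new paths with $h$ nodes each. Call $(S,s)$ \emph{open} if $S[s;1,h]$ occurs for every $h$. Call it \emph{tight} if it is open and $S[s;2,h]$ fails to occur for some $h$.

\begin{lemma}\label{lem:tight}
If $(S,s)$ is open, then there is a tight pair $(S',s')$ such that $S'$ extends $S$ with the same root and $s'$ is $s$ or a descendant of $s$.
\end{lemma}
\begin{proof}
Suppose not. Call a tree \emph{good} if all its finite connected parts occur. Attaching a ray, that is, an infinite path, below $s$ gives a good tree.

Let $U$ be a good extension of $S$ and let $t$ be $s$ or a descendant of $s$. Suppose that the whole subtree of some child of $t$ is a ray $\rho$ disjoint from $S$. For every finite connected part $S'$ of $U\setminus\rho$ containing $S\cup\{t\}$, the pair $(S',t)$ is open. It is not tight, so $S'[t;2,h]$ occurs for every $h$. Hence $U$ stays good when one more ray is attached below $t$.

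Fix $N$. Repeat this step until $s$ has $N$ new children, then until each of these has $N$ children, and so on for $N$ levels. The resulting good tree contains the complete $N$-ary tree of height $N$. So every finite tree occurs, a contradiction. \qed
\end{proof}

The one-node tree with its root is open. Starting from it, we apply Lemma~\ref{lem:tight} four times. In round $i$ we obtain a tight pair $(S_i,s_i)$ and choose $h_i\ge2$ such that $S_i[s_i;2,h_i]$ does not occur. We attach one new path with $h_i$ nodes below $s_i$ and call its first node $t_i$. The resulting tree and the last node of this path form an open pair, from which the next round starts.

Let $S$ be the final tree and $s_5$ the last node of the fourth path. Thus $s_1,\dots,s_5$ lie in this order on one branch. Let $H$ be the height of $S$, and let $e$ be an occurrence of $S$ in $\cC$.

We use a theorem of Chv\'atal and Lov\'asz \cite{CL}: every finite directed graph has a set $Z$ of vertices with no edge between distinct members, such that every vertex reaches $Z$ in at most two steps. Such a set is called a \emph{semi-kernel}.

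\begin{lemma}\label{lem:flow}
Consider a model of $\diag(e)$ over $\cC$, and let $1\le i\le4$. Let $u$ be an $s_i$-world and let $Y$ be a finite non-empty set of $p_{t_i}$-successors of $u$. Then a labelled walk leads from $u$ to an $s_{i+1}$-world which every member of $Y$ reaches in at least one and at most $3H$ steps.
\end{lemma}
\begin{proof}
Write $h=h_i$, and let $c_1=t_i,c_2,\dots,c_h$ be the path attached in round $i$. We construct non-empty finite sets $Z_j\subseteq Y_j$ of $c_j$-worlds, each reachable from $u$ by a labelled walk. Put $Y_1=Y$. Given $Y_j$, let $Z_j$ be a semi-kernel of the graph induced on it.

For $j<h$, every member of $Z_j$ has a $p_{c_{j+1}}$-successor. Let $Y_{j+1}$ be a finite set of such successors, minimal with the property that each member of $Z_j$ sees one of them. By minimality, each $y\in Y_{j+1}$ has a \emph{private predecessor}: a member of $Z_j$ whose only successor in $Y_{j+1}$ is $y$.

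Suppose that $Z_h$ has two distinct members. Following private predecessors gives two labelled walks, each with one world in every $Z_j$. They are disjoint, since distinct worlds have distinct private predecessors. There is no edge between them at the same level, since $Z_j$ is a semi-kernel. There is none from one level to the next, by privacy. All other edges between them are excluded by (D2).

By (D1), take a copy of $S_i$ through $u$. The nodes $c_j$ lie outside $S_i$, and the only edge of $S$ joining them to $S_i$ is $(s_i,c_1)$. So, by (D2), this copy and the two walks form an occurrence of $S_i[s_i;2,h]$ in a frame of $\cC$. This is impossible.

Hence $Z_h$ consists of one world, which every member of $Y$ reaches in fewer than $3h$ steps. Continue from it by a labelled walk to an $s_{i+1}$-world. This takes at most $H-h$ further steps. The world reached is not in $Y$, because $s_{i+1}\neq t_i$. \qed
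\end{proof}

\begin{lemma}\label{lem:tree-red}
$\cL_{\exists\Box}$ and $\cL_{\Box\exists}$ are undecidable over $\cC$ with constant domains.
\end{lemma}
\begin{proof}
Put $L=4H$ and $\mathsf{Q}_ix\,\varphi=\Box^{\le L}(p_{s_i}\to\mathsf{A}_{p_{t_i}}x\,\varphi)$. Let $\eta(x)$ be $\exists y\Box\,\Box^{\le L}Fxy$ for the first fragment and $\Box\exists y\,\Box^{\le L}Fxy$ for the second. Define
$$\theta=\diag(e)\ \land\ \mathsf{Q}_1x\,\eta(x)\ \land\ \mathsf{Q}_2x\,\mathsf{Q}_3y\,\mathsf{Q}_4z\,\Box^{\le L}\chi.$$
The rigid model gives (R1).

For (R2), take a model of $\theta$ over $\cC$ with constant domain $D$, an $s_1$-world $u_1$, an element $a_0$, and $m\ge1$. We first find elements $a_1,\dots,a_m$ and an $s_2$-world $u_2$ such that
\begin{equation}\label{eq:chain}
\Box^{\le H}Fa_ja_{j+1}\text{ holds at }u_2\text{ for all }j<m.
\end{equation}
For $\exists\Box$, given $a_j$, the second conjunct of $\theta$ provides a $p_{t_1}$-successor $v_j$ of $u_1$ and an element $a_{j+1}$ such that $\Box\,\Box^{\le L}Fa_ja_{j+1}$ holds at $v_j$. The domain is constant, so $a_{j+1}$ is available at $u_1$ for the next step. Lemma~\ref{lem:flow}, applied to $\{v_0,\dots,v_{m-1}\}$, gives $u_2$.

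For $\Box\exists$, one $p_{t_1}$-successor $v$ of $u_1$ satisfies $\eta(a)$ for all $a\in D$. Continue by a labelled walk $v,v',\dots,u_2$ to an $s_2$-world. This walk has at least one step, since $h_1\ge2$. At $v'$, every $a$ has some $b$ with $\Box^{\le L}Fab$. Choosing $a_1,\dots,a_m$ successively gives (\ref{eq:chain}).

Now put $X=\{a_0,\dots,a_m\}$. By the third conjunct of $\theta$, for each $a\in X$ some $p_{t_2}$-successor of $u_2$ satisfies $\mathsf{Q}_3y\,\mathsf{Q}_4z\,\Box^{\le L}\chi(a,y,z)$. Apply Lemma~\ref{lem:flow} to these finitely many successors. We obtain one $s_3$-world $u_3$ satisfying $\mathsf{A}_{p_{t_3}}y\,\mathsf{Q}_4z\,\Box^{\le L}\chi(a,y,z)$ for all $a\in X$.

Choose a witnessing successor of $u_3$ for each $(a,b)\in X^2$ and apply the lemma again. We obtain an $s_4$-world $u_4$ satisfying $\mathsf{A}_{p_{t_4}}z\,\Box^{\le L}\chi(a,b,z)$ for all $(a,b)\in X^2$. A last application, with one successor for each triple, gives a world $u_5$ at which $\chi$ holds on all of $X^3$. A labelled walk, of length at most $H$, leads from $u_2$ to $u_5$. By (\ref{eq:chain}), $a_0,\dots,a_m$ is an $m$-chain at $u_5$. \qed
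\end{proof}

\begin{remark}\label{rem:inc}
Lemma~\ref{lem:tree-red} fails for increasing domains. On the frame $(\mathbb N,\mathrm{succ})$, the operators $\Box$ and $\Diamond$ coincide. Take a PNF formula of $\cL_{\exists\Box}$ of modal depth $d$, replace every $\Diamond$ by $\Box$, and conjoin $\Diamond^d\top$. The result is satisfiable over some frame iff the original formula is satisfiable over $(\mathbb N,\mathrm{succ})$, as we see by unravelling one walk of length $d$. It belongs to $\cL_{\{\exists\Box,\forall\Box\}}$, which is decidable with increasing domains \cite{PRW,LPRW}.
\end{remark}

We can now prove the three theorems of the introduction.

\begin{proof}[of Theorem~\ref{thm:main}]
If the path of length $n$ does not occur, then Lemma~\ref{lem:short} or Lemma~\ref{lem:back} applies. This proves (b), and also (a) in that case. If all paths occur, (a) follows from Lemma~\ref{lem:tree-red} and Lemma~\ref{lem:direct}(i). \qed
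\end{proof}

\begin{proof}[of Theorem~\ref{thm:cube}]
Over all frames with increasing domains, $\cL_{\{\exists\Box,\forall\Box\}}$ and $\cL_{\{\forall\Box,\Box\exists,\Box\forall\}}$ have decidable satisfiability and the finite model property \cite{PRW,LPRW}. The reduction for serial frames applies to them too. Corollary~\ref{cor:KDT} and Proposition~\ref{prop:BA} give the other listed sets. In the first two rows, every set of bundles not contained in a listed set contains one of the sets in Lemma~\ref{lem:direct}.

Each of the other twelve classes contains a reflexive point, and its frames are all symmetric, all transitive or all Euclidean. None of these has an occurrence $w_0Rw_1Rw_2$ of the three-node path. Symmetry gives $w_1Rw_0$, and transitivity gives $w_0Rw_2$. Euclideanness gives first $w_1Rw_1$ and then $w_2Rw_1$. So Theorem~\ref{thm:main} applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dich}]
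The undecidable cases follow from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:direct}(i). Suppose that every finite tree occurs. A frame belongs to a universal class iff all its finite subframes do. Hence $\cC$ contains every tree with loops at all nodes in the reflexive case, and every tree without loops in the other case.

Every model unravels to a tree model over the same domain. If the original frame is reflexive, all loops may be added to the tree without changing any truth value. So satisfiability and finite satisfiability over $\cC$ coincide with those over all reflexive frames, or over all frames, respectively. Corollary~\ref{cor:KDT} completes the proof. \qed
\end{proof}

\end{document}
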